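# Sharp rates under error bounds for a strongly convergent shrinking projection method for split equilibrium and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study split equilibrium and fixed point problems in Hilbert spaces, for finitely many monotone bifunctions and total asymptotically nonexpansive mappings with closed graphs. We assume that a solution exists, that the asymptotic constants are known, and that an upper bound for the distance from the starting point to the solution set is known. We give a shrinking projection method with a parameter $\varepsilon\ge0$. It converges strongly to a solution whose distance from the starting point is within $\varepsilon$ of the minimum.

Suppose in addition that a Hölder error bound with exponent $\rho\in(0,1]$ holds; the method does not need to know it. For $\varepsilon=0$ the error in norm is $O(n^{-\rho/(4-2\rho)})$. For $\varepsilon>0$ it is $O(n^{-\rho/(2-2\rho)})$ if $\rho<1$, and the convergence is linear if $\rho=1$. Here $n$ counts iterations, which use high powers of the mappings unless these are nonexpansive.

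In infinite dimensions, and for error bound constants at least 12, both polynomial rates are optimal in the worst case. This holds even among randomized methods, and already for two nonexpansive retractions. In particular, no method converges linearly to the nearest solution on all problems with a linear error bound.

**MSC:** 47H09; 47J25; 65K15; 90C60

**Keywords:** Shrinking projection method; Split equilibrium problem; Total asymptotically nonexpansive mapping; Error bound; Rate of convergence

## 1 Introduction

All Hilbert spaces below are real. We write $F(S)$ for the fixed point set of a mapping $S$, and $P_K$ for the metric projection onto a nonempty closed convex set $K$. A mapping $S:C\to C$ is *total asymptotically nonexpansive* [1] if
$$
\|S^mx-S^my\|\le\|x-y\|+\lambda_m\xi(\|x-y\|)+\mu_m\qquad(x,y\in C,\ m\ge1),\tag{1}
$$
where $\lambda_m,\mu_m\ge0$ tend to zero and $\xi:[0,\infty)\to[0,\infty)$ is nondecreasing. By taking maxima, we may use the same $\lambda_m,\mu_m,\xi$ for every member of a finite family.

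Baillon [2] proved that the Cesàro means of a bounded nonexpansive orbit converge weakly to a fixed point. Such means need not converge strongly [5], and neither need averaged iterations [15]. The methods of Halpern [12] and Haugazeau [14] (see also [3]) do converge strongly, as does the shrinking projection method of Takahashi, Takeuchi and Kubota [23]. The limit of each is the solution nearest to the starting point.

Split equilibrium problems originate in [7, 17]. Let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex. For $1\le i\le N$, take bifunctions $f_i:C\times C\to\mathbb R$ and $g_i:Q\times Q\to\mathbb R$, bounded linear operators $A_i:H_1\to H_2$, and mappings $S_i:C\to C$. Put $\mathrm{EP}(f_i)=\{x\in C:f_i(x,y)\ge0\text{ for all }y\in C\}$, and define $\mathrm{EP}(g_i)\subset Q$ in the same way. The problem is to find a point of
$$
\mathbb F=\{z\in C:\ z\in F(S_i)\cap\mathrm{EP}(f_i)\ \text{ and }\ A_iz\in\mathrm{EP}(g_i)\ \text{ for }1\le i\le N\}.
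$$

Harisa et al. [13, Theorem 3.1] state that a shrinking Cesàro means method converges strongly to $P_{\mathbb F}x_1$, where $x_1$ is the starting point. We read their sets $C_n$ as nested, as their proof does. They assume uniform continuity and uniform asymptotic regularity of the $S_i$, summability of $\lambda_m$ and $\mu_m$, and a growth condition on $\xi$. Their method uses the norms $\|A_i\|$ and the numbers $\sup_{u\in\mathbb F}\|x_n-u\|$. Related convergence theorems appear in [10, 11]. The theorem in [13] gives no rate.

The closest results on rates in norm concern nonexpansive or convex data and assume an error bound.

- Averaged iterations converge linearly under linear regularity [4], and at the rate $n^{-\rho/(2-2\rho)}$ under Hölder regularity [6]; see [16] for general moduli. Without regularity they may converge only weakly.
- For convex inequalities treated by subgradient projections, Pang [20] analyzed a generalization of Haugazeau's method under linear regularity. His estimate corresponds to the rate $n^{-1/2}$ in norm.
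- Park and Ryu [21] found the optimal rate for the residual of a single nonexpansive mapping, and studied restarts under uniform monotonicity.

Two questions arise. How fast can the nearest solution be approximated in norm? Can a method that always converges strongly also converge linearly whenever a linear error bound holds? We answer both. Under a Hölder error bound with exponent $\rho$, the errors after $n$ iterations are as follows.

| Limit | Upper bound (Theorem 3.1) | Worst-case lower bound (Theorem 3.2) |
|---|---|---|
| $P_{\mathbb F}x_1$, $\rho\le1$ | $n^{-\rho/(4-2\rho)}$ | same order |
| a solution within $\operatorname{dist}(x_1,\mathbb F)+\varepsilon$ of $x_1$, $\varepsilon>0$, $\rho<1$ | $n^{-\rho/(2-2\rho)}$ | same order, for any solution |
| the same, $\rho=1$ | linear | none claimed |

The first row is proved for a general modulus of regularity. The lower bounds use two mappings in $\ell^2$ and an error bound constant of at least 12.

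Strong convergence holds without any error bound. It needs none of the hypotheses listed above from [13], only closed graphs and a known upper bound for $\operatorname{dist}(x_1,\mathbb F)$. We regard the rates, rather than this weakening of hypotheses, as the main contribution. We know of no earlier method that combines unconditional strong convergence with the rates in the last two rows. Nor do we know of an earlier lower bound matching the first row for nonexpansive data.

Several tools are borrowed. Aggregated cuts appear in [8], restarts under error bounds in [21, 22], and summable acceptance tests in [25]. The lower bounds use the resisting oracle of Nemirovsky and Yudin [19], with decreasing offsets as in [18, 24].

Section 2 collects the preliminaries. Section 3 contains the convergence theorem, the lower bounds and the example behind them. Section 4 gives some consequences.

## 2 Preliminaries

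If $K$ is closed and convex and $u\in K$, then
$$
\|a-P_Ka\|^2+\|P_Ka-u\|^2\le\|a-u\|^2.\tag{2}
$$

We impose the usual conditions on a bifunction $f:C\times C\to\mathbb R$. For all $x,y,z\in C$:

- **(A1)** $f(x,x)=0$;
- **(A2)** $f(x,y)+f(y,x)\le0$;
- **(A3)** $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- **(A4)** $f(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([9]). *Let $f$ satisfy (A1)–(A4) and let $r>0$. For every $x\in H_1$ there is a unique point $z=T_r^fx\in C$ such that*
$$
f(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0\quad\text{for all }y\in C.
$$
*The mapping $T_r^f$ is firmly nonexpansive, and $F(T_r^f)=\mathrm{EP}(f)$ is closed and convex.*

Our standing hypothesis is the following.

**(H)** The $f_i$ and $g_i$ satisfy (A1)–(A4), each $S_i$ has closed graph and satisfies (1), and $\mathbb F\ne\emptyset$.

Fix $r>0$. For $z\in C$ define
$$
\operatorname{res}_S(z)=\inf_{y\in C}\big(\|y-z\|+\|Sy-z\|\big),
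$$
$$
\operatorname{res}(z)=\max_{1\le i\le N}\max\big\{\operatorname{res}_{S_i}(z),\ \|z-T_r^{f_i}z\|,\ \|A_iz-T_r^{g_i}A_iz\|\big\}.
$$
If $S$ is $\Lambda$-Lipschitz with $\Lambda\ge1$, the triangle inequality gives
$$
\Lambda^{-1}\|z-Sz\|\le\operatorname{res}_S(z)\le\|z-Sz\|.
$$
In particular, $\operatorname{res}_S(z)=\|z-Sz\|$ for nonexpansive $S$.

**Lemma 2.2.** *Under (H), the function $\operatorname{res}$ is Lipschitz on $C$ and vanishes exactly on $\mathbb F$. The set $\mathbb F$ is closed and convex.*

*Proof.* Each $\operatorname{res}_{S_i}$ is 2-Lipschitz. Since the graph of $S_i$ is closed, it vanishes exactly on $F(S_i)$. Together with Lemma 2.1, this gives the first assertion and the closedness of $\mathbb F$.

For convexity, let $u,u'\in F(S_i)$ and $z=\alpha u+(1-\alpha)u'$ with $\alpha\in[0,1]$. Then
$$
\|S_i^mz-z\|^2=\alpha\|S_i^mz-u\|^2+(1-\alpha)\|S_i^mz-u'\|^2-\alpha(1-\alpha)\|u-u'\|^2 .
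$$
By (1), the upper limit of the right side is at most zero. Hence $S_i^mz\to z$, and the closed graph gives $S_iz=z$. The other constraints are convex by Lemma 2.1. ∎

A *modulus* is a nondecreasing function $\omega:[0,1]\to[0,\infty)$ with $\omega(0)=\omega(0+)=0$ such that $\omega(t)/t$ is positive and nonincreasing on $(0,1]$. Such a function satisfies
$$
\omega(s)\ge\omega(t)\min\{1,s/t\}\qquad(s,t\in(0,1]).\tag{3}
$$
The main example is $\omega(t)=\kappa t^\rho$ with $\kappa>0$ and $0<\rho\le1$.

## 3 Main results

Assume (H). Fix $x_1\in C$, and put
$$
p=P_{\mathbb F}x_1,\qquad d=\|x_1-p\|,\qquad L=\Big(3N+\sum_{i=1}^N\|A_i\|^2\Big)^{1/2}.
$$
Let $R\ge d$ be a known positive number. The constant $L$ is used only in the analysis.

For $x\in C$ and $m\ge1$, let $(B_j,w_j)$, $1\le j\le4N$, be the list of pairs
$$
(I,\,T_r^{f_i}x),\quad(A_i,\,T_r^{g_i}A_ix),\quad(I,\,S_i^mx),\quad(I,\,S_i^{m+1}x)\qquad(1\le i\le N).
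$$
Define
$$
\sigma_m(x)=\Big(\sum_j\|B_jx-w_j\|^2\Big)^{1/2},\qquad v_m(x)=\sum_jB_j^*(B_jx-w_j).
$$
Put $t_\ell=2^{-\ell}$ and $\chi_m=(R+\lambda_m\xi(R)+\mu_m)^2-R^2$. Since $\chi_m\to0$, we can choose exponents $m_\ell\ge1$ with
$$
N(\chi_{m_\ell}+\chi_{m_\ell+1})\le t_\ell^2/2.\tag{4}
$$

**Procedure** $\mathrm{Shrink}(a,K,\ell)$. With $m=m_\ell$, repeat the following *iteration*. Compute $x=P_Ka$. If $\sigma_m(x)\le t_\ell$, stop and return $(x,K)$. Otherwise replace $K$ by
$$
\{z\in K:\ 4\langle v_m(x),x-z\rangle\ge\sigma_m(x)^2\}.\tag{5}
$$

**Algorithm.** Fix $\varepsilon\ge0$, and put $z_0=x_1$ and $K_0=C$. Level $\ell=1,2,\dots$ has two parts.

1. *Restart.* If $\varepsilon>0$, let $y_\ell$ be the point returned by $\mathrm{Shrink}(z_{\ell-1},C,\ell)$. If
$$
\|y_\ell-z_{\ell-1}\|\le\frac{\varepsilon}{\ell(\ell+1)},\tag{6}
$$
put $z_\ell=y_\ell$ and $K_\ell=K_{\ell-1}$, and end the level.
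2. *Return to $x_1$.* If $\varepsilon=0$ or (6) fails, put $(z_\ell,K_\ell)=\mathrm{Shrink}(x_1,K_{\ell-1},\ell)$.

The output $\zeta_n$ is the last point $z_\ell$ available after a total of $n$ iterations.

We say that the *error bound with modulus $\omega$* holds if
$$
\operatorname{dist}(z,\mathbb F)\le\omega(\operatorname{res}(z))\quad\text{whenever }z\in C,\ \ \|z-x_1\|\le R+\varepsilon,\ \ \operatorname{res}(z)\le1.\tag{7}
$$
The algorithm does not use $\omega$.

**Theorem 3.1.** *Assume (H), and let $R\ge d$. The algorithm is well defined and has the following properties.*

**(i)** *The sequence $\{\zeta_n\}$ converges strongly to a point $z^*\in\mathbb F$ with*
$$
\|z^*-x_1\|\le d+\varepsilon,\qquad\|z^*-p\|^2\le2d\varepsilon+\varepsilon^2 .
$$
*In particular, $z^*=P_{\mathbb F}x_1$ when $\varepsilon=0$.*

**(ii)** *Let $\varepsilon=0$ and assume (7). There is a constant $c$, depending only on $L$, $R$ and $\omega(1)$, such that*
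$$
\|\zeta_n-p\|^2\le4R\,\omega(t)\qquad\text{whenever }t\in(0,1]\text{ and }n\ge c\,\omega(t)/t^2 .
$$
*For $\omega(t)=\kappa t^\rho$ this gives $\|\zeta_n-p\|=O(n^{-\rho/(4-2\rho)})$.*

**(iii)** *Let $\varepsilon>0$ and assume (7) with $\omega(t)=\kappa t^\rho$. There is a constant $c'$, depending only on $L,R,\kappa,\rho,\varepsilon$, such that for all $n\ge1$,*
$$
\|\zeta_n-z^*\|\le
\begin{cases}
c'\,n^{-\rho/(2-2\rho)},&0<\rho<1,\\[2pt]
c'\,2^{-n/(1+256L^2\kappa^2)},&\rho=1.
\end{cases}
$$

*Proof.* The proof has five steps.

**Step 1. The cuts.** Let $x\in C$, let $m=m_\ell$, and write $\sigma=\sigma_m(x)$ and $v=v_m(x)$. Take $u\in\mathbb F$ with $\|x-u\|\le R$.

For a pair that comes from a resolvent, Lemma 2.1 gives $\|w_j-B_ju\|\le\|B_j(x-u)\|$. For a power, (1) gives $\|S_i^kx-u\|^2\le\|x-u\|^2+\chi_k$. Moreover,
$$
\|w_j-B_ju\|^2-\|B_j(x-u)\|^2=\|B_jx-w_j\|^2-2\langle B_j^*(B_jx-w_j),x-u\rangle .
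$$
Summing over $j$ and using (4), we obtain
$$
\sigma^2-2\langle v,x-u\rangle\le t_\ell^2/2 .
$$
If $\sigma>t_\ell$, it follows that $u$ satisfies the inequality in (5).

By the Cauchy–Schwarz inequality, $\|v\|\le L\sigma$. Therefore, when $\sigma>t_\ell$, every $z$ that satisfies the inequality in (5) also satisfies
$$
\|x-z\|\ge t_\ell/(4L).\tag{8}
$$
Finally, the choice $y=S_i^mx$ in the definition of $\operatorname{res}_{S_i}(x)$ shows that $\operatorname{res}(x)\le2\sigma$.

**Step 2. The procedure.** Let $a\in C$ with $\operatorname{dist}(a,\mathbb F)\le R$, and put $u=P_{\mathbb F}a$. Suppose that the initial set $K\subset C$ is closed and convex and contains $u$. We claim that $\mathrm{Shrink}(a,K,\ell)$ stops after at most
$$
1+16L^2\,\frac{\operatorname{dist}(a,\mathbb F)^2-\operatorname{dist}(a,K)^2}{t_\ell^2}\tag{9}
$$
iterations. We also claim that the returned set contains $u$, and that the returned point $x$ satisfies
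$$
\|x-a\|^2+\|x-u\|^2\le\operatorname{dist}(a,\mathbb F)^2,\qquad\operatorname{res}(x)\le2t_\ell.\tag{10}
$$

As long as $u$ lies in the current set, (2) gives the first inequality in (10) for the current point. In particular $\|x-u\|\le R$, so by Step 1 the next cut keeps $u$. Thus $u$ is never removed.

If $x$ and $x^+$ are consecutive points, then (2) and (8) give
$$
\|x^+-a\|^2\ge\|x-a\|^2+\frac{t_\ell^2}{16L^2}.
$$
These squared distances start at $\operatorname{dist}(a,K)^2$ and never exceed $\operatorname{dist}(a,\mathbb F)^2$. This proves (9). The residual estimate follows from the stopping rule and Step 1.

**Step 3. Strong convergence.** By induction using Step 2, we have $p\in K_\ell$ and $\operatorname{dist}(z_\ell,\mathbb F)\le d$ for every $\ell$. Hence every call of the procedure satisfies the assumptions of Step 2, and every level ends. Also $\operatorname{res}(z_\ell)\le2t_\ell$ for $\ell\ge1$.

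Put $p_\ell=P_{K_\ell}x_1$. The sets $K_\ell$ decrease and contain $p$, so the numbers $\|p_\ell-x_1\|$ are nondecreasing and at most $d$. For $k\ge\ell$, (2) gives
$$
\|p_k-p_\ell\|^2\le\|p_k-x_1\|^2-\|p_\ell-x_1\|^2 .
$$
Thus $\{p_\ell\}$ converges strongly.

Let $J$ consist of $0$ and of the levels at which part 2 is executed. Let $j(\ell)$ be the largest element of $J$ not exceeding $\ell$. Then $p_\ell=p_{j(\ell)}=z_{j(\ell)}$, and (6) gives
$$
\|z_\ell-p_\ell\|\le\sum_{k>j(\ell)}\frac{\varepsilon}{k(k+1)}=\frac{\varepsilon}{j(\ell)+1}.\tag{11}
$$
If $J$ is infinite, (11) shows that $\{z_\ell\}$ converges to the same limit as $\{p_\ell\}$. If $J$ is finite, (6) shows that $\sum_\ell\|z_\ell-z_{\ell-1}\|<\infty$. In either case $z_\ell$ converges strongly to some $z^*\in C$, and hence so does $\zeta_n$.

Since $\operatorname{res}(z_\ell)\to0$, Lemma 2.2 gives $z^*\in\mathbb F$. By (11), $\|z_\ell-x_1\|\le d+\varepsilon$ for all $\ell$, and so $\|z^*-x_1\|\le d+\varepsilon$. Then (2) gives $\|z^*-p\|^2\le(d+\varepsilon)^2-d^2$. This proves (i).

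If (7) holds, it applies to every $z_\ell$ with $\ell\ge1$. Therefore
$$
\operatorname{dist}(z_\ell,\mathbb F)\le\omega(2t_\ell)\le2\omega(t_\ell)\qquad(\ell\ge1).\tag{12}
$$

**Step 4. The rate for $\varepsilon=0$.** Here $z_\ell=p_\ell$. Put $\Delta_\ell=d^2-\|z_\ell-x_1\|^2$, which is nonincreasing in $\ell$. We have $d-\|z_\ell-x_1\|\le\operatorname{dist}(z_\ell,\mathbb F)$. Hence (2) and (12) give
$$
\|z_\ell-p\|^2\le\Delta_\ell\le2d\operatorname{dist}(z_\ell,\mathbb F)\le4R\,\omega(t_\ell).\tag{13}
$$

By (9), level $k$ takes at most $1+16L^2\Delta_{k-1}/t_k^2$ iterations. For $k=1$ this is at most $1+64L^2R^2$. For $k\ge2$, (13) gives $\Delta_{k-1}\le8R\,\omega(t_k)$. Since $\omega(t)/t$ is nonincreasing,
$$
\sum_{k=2}^{\ell}\frac{\omega(t_k)}{t_k^2}\le\frac{\omega(t_\ell)}{t_\ell}\sum_{k=2}^{\ell}\frac1{t_k}\le\frac{2\omega(t_\ell)}{t_\ell^2}.
$$
So the number $n_\ell$ of iterations in the first $\ell$ levels satisfies
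$$
n_\ell\le\ell+64L^2R^2+256L^2R\,\frac{\omega(t_\ell)}{t_\ell^2}\le c_0\,\frac{\omega(t_\ell)}{t_\ell^2},
\qquad c_0=\frac{1+64L^2R^2}{\omega(1)}+256L^2R .
$$
The last inequality uses $1\le\ell\le1/t_\ell\le\omega(t_\ell)/(\omega(1)t_\ell^2)$.

Given $t\in(0,1]$, choose $\ell\ge1$ with $t_\ell\le t\le2t_\ell$. If $n\ge4c_0\,\omega(t)/t^2$, then $n\ge n_\ell$, and therefore
$$
\|\zeta_n-p\|^2\le\Delta_\ell\le4R\,\omega(t).
$$
This proves (ii) with $c=4c_0$. In the Hölder case, take $t=(c\kappa/n)^{1/(2-\rho)}$ for $n\ge c\kappa$.

**Step 5. The rates for $\varepsilon>0$.** For $\ell\ge2$, (10) and (12) give
$$
\|y_\ell-z_{\ell-1}\|\le\operatorname{dist}(z_{\ell-1},\mathbb F)\le\kappa(4t_\ell)^\rho\le4\kappa t_\ell^\rho .
$$
The right side decays geometrically. Hence there is $\ell_0\ge2$, depending only on $\kappa,\rho,\varepsilon$, such that (6) holds for all $\ell\ge\ell_0$. It follows that
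$$
\|z_\ell-z^*\|\le4\kappa\sum_{k>\ell}t_k^\rho=\frac{4\kappa}{2^\rho-1}\,t_\ell^\rho\qquad(\ell\ge\ell_0).\tag{14}
$$

By (9), a level $k\ge\ell_0$ takes at most $1+256L^2\kappa^2t_k^{2\rho-2}$ iterations. A level $k<\ell_0$ takes at most $2+32L^2R^2t_k^{-2}$ iterations. Below, $c_1$ and $c_2$ depend only on $L,R,\kappa,\rho,\varepsilon$.

Suppose that $\ell\ge\ell_0$ is the last level completed after $n$ iterations. Level $\ell+1$ is then unfinished, so
$$
n\le c_1+\sum_{k=1}^{\ell+1}\big(1+256L^2\kappa^2t_k^{2\rho-2}\big).
$$
For $\rho<1$ this gives $n\le c_2t_\ell^{2\rho-2}$. For $\rho=1$ it gives $n\le c_1+(\ell+1)(1+256L^2\kappa^2)$. Substitution in (14) yields the two estimates in (iii).

Before level $\ell_0$ is completed, $n$ is bounded by a constant of the same kind and $\|\zeta_n-z^*\|\le2(R+\varepsilon)$. These values of $n$ are covered by enlarging $c'$. ∎

We now show that the polynomial rates cannot be improved.

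A *test problem* has $H_1=H_2=C=Q=\ell^2$, $N=2$, $f_i=g_i=0$ and $A_i=I$, together with a starting point $x_1$ and nonexpansive retractions $S_1,S_2$ that have a common fixed point. Thus
$$
\mathbb F=F(S_1)\cap F(S_2),\qquad\operatorname{res}(z)=\max_{i=1,2}\|z-S_iz\|.
$$
Since $S_i^m=S_i$, these mappings also have the uniform continuity and asymptotic regularity assumed in [13]. A test problem is *$\omega$-regular* if $\operatorname{dist}(x_1,\mathbb F)\le2$ and $\operatorname{dist}(z,\mathbb F)\le\omega(\operatorname{res}(z))$ whenever $\operatorname{res}(z)\le1$.

A *method* is given $x_1$. At its $k$th query it chooses a point $X_k\in\ell^2$ and receives $S_1X_k$ and $S_2X_k$. After $n$ queries it announces a point $\zeta_n$. Its choices may be any measurable functions of a random seed and the previous answers.

One query supplies all powers of both mappings at $X_k$. So, on a test problem, one iteration of our algorithm is one query.

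**Theorem 3.2.** *Fix a method and $\delta\in(0,1)$. In (a) and (b), let $\omega$ be a modulus with $\omega(1)\ge12$, and let $t\in(0,1]$ satisfy $\omega(t)\le5$.*

**(a)** *There is an $\omega$-regular test problem on which, with probability at least $1-\delta$,*
$$
\|\zeta_n-P_{\mathbb F}x_1\|^2\ge\frac{\omega(t)}{192}\qquad\text{for all }n\le\frac{\omega(t)}{24t^2}.
$$

**(b)** *There is an $\omega$-regular test problem on which, with probability at least $1-\delta$,*
$$
\operatorname{dist}(\zeta_n,\mathbb F)\ge\frac{\omega(t)}{24}\qquad\text{for all }n\le\frac{\omega(t)^2}{72t^2}.
$$

**(c)** *Let $0<\rho\le1$ and $\omega(s)=12s^\rho$. There is a single $\omega$-regular test problem on which, with probability at least $1-\delta$,*
$$
\|\zeta_n-P_{\mathbb F}x_1\|\ge\frac{n^{-\rho/(4-2\rho)}}{12\lceil\log_2n\rceil}\qquad\text{for all }n\ge2 .
$$

The proof is built on the following example.

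**Example 3.3.** Let $q\ge1$ be an integer, and let $h,\gamma>0$ and $\beta\in[0,1]$ satisfy $2\beta qh\le\gamma$. Let $e,e',u_1,\dots,u_q$ be orthonormal vectors in $\ell^2$. Put
$$
\nu=\beta e+\sqrt{1-\beta^2}\,e',\qquad a_j=\nu-u_j,\qquad b_j=h(2-j/q),\qquad\varphi_j(z)=\langle a_j,z\rangle+b_j .
$$
Then $h\le b_j\le2h$, $\|a_j\|^2=2$, and $\langle a_j,a_k\rangle=1$ for $j\ne k$.

The mapping $U_jz=z-\max\{\varphi_j(z),0\}\,a_j$ equals $2P-I$, where $P$ is the projection onto the half-space $\{\varphi_j\le0\}$. It is therefore nonexpansive. Define
$$
S_1=U_q\cdots U_1,\qquad S_2=P_E,\qquad x_1=\gamma e,
$$
where
$$
E=\{z:\ \langle z,e'\rangle=0,\ \ \langle z,e\rangle\le0,\ \ \langle z,u_j\rangle\ge\beta\langle z,e\rangle-h\ \text{ for }1\le j\le q\}.
$$
We verify four properties.

*(P1) $S_1$ is a nonexpansive retraction onto $\{z:\varphi_j(z)\le0\text{ for all }j\}$.*

Put $G_0=0$ and $G_j=G_j(z)=\max\{0,\varphi_1(z),\dots,\varphi_j(z)\}$. We claim that
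$$
U_j\cdots U_1z=z-\sum_{k\le j}(G_k-G_{k-1})a_k.\tag{15}
$$
Indeed, if (15) holds for $j-1$, then the value of $\varphi_j$ at $U_{j-1}\cdots U_1z$ is $\varphi_j(z)-G_{j-1}$. The positive part of this number is $G_j-G_{j-1}$, which gives (15) for $j$.

It follows that
$$
\varphi_j(S_1z)=\varphi_j(z)-G_q-(G_j-G_{j-1})\le0 .
$$
Also $S_1z=z$ if all $\varphi_j(z)\le0$. This proves (P1). Taking the inner product of (15) with $\nu$ gives in addition
$$
G_q(z)\le\|z-S_1z\|.\tag{16}
$$

*(P2) $P_{\mathbb F}x_1=\sum_jb_ju_j$, and $\operatorname{dist}(x_1,\mathbb F)^2\le\gamma^2+4qh^2$.*

By (P1),
$$
\mathbb F=\{z:\ \langle z,e'\rangle=0,\ \ \langle z,e\rangle\le0,\ \ \langle z,u_j\rangle\ge\beta\langle z,e\rangle+b_j\ \text{ for all }j\}.
$$
This set contains $\bar z=\sum_jb_ju_j$. For $z\in\mathbb F$,
$$
\langle x_1-\bar z,z-\bar z\rangle=\gamma\langle z,e\rangle-\sum_jb_j\big(\langle z,u_j\rangle-b_j\big)\le\langle z,e\rangle\Big(\gamma-\beta\sum_jb_j\Big)\le0 .
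$$
Hence $\bar z=P_{\mathbb F}x_1$, and the distance estimate follows from $b_j\le2h$.

*(P3) With the convention $1/0=\infty$, every $z$ satisfies*
$$
\operatorname{dist}(z,\mathbb F)\le\operatorname{res}(z)+3\min\{1/\beta,\sqrt q\}\,\min\{h,\operatorname{res}(z)\}.
$$

Let $z'=P_Ez$ and $G=G_q(z')$. The definition of $E$ gives $G\le3h$. Since $G_q$ is $\sqrt2$-Lipschitz, (16) gives $G\le(1+\sqrt2)\operatorname{res}(z)$. The point $z'+G\sum_ju_j$ belongs to $\mathbb F$. If $\beta>0$, so does $z'-(G/\beta)e$. Together with $\|z-z'\|\le\operatorname{res}(z)$, this proves (P3).

*(P4) Let $S_1^{[k]},S_2^{[k]}$ be the mappings obtained by keeping only the indices $j\le\min\{k,q\}$ in the definitions of $S_1$ and $E$. If $|\langle z,u_j\rangle|\le h/(2q)$ for all $j$ with $k\le j\le q$, then $S_iz=S_i^{[k]}z$ for $i=1,2$.*

There is nothing to prove if $k\ge q$. For $k<j\le q$,
$$
\varphi_j(z)-\varphi_k(z)=b_j-b_k+\langle z,u_k-u_j\rangle\le-h/q+h/q=0 .
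$$
Thus $G_j=G_k$, and (15) gives the claim for $S_1$.

The projection $S_2^{[k]}z$ has the same $u_j$-coordinates as $z$ for $j>k$, and its $e$-coordinate is nonpositive. It therefore satisfies the omitted constraints and lies in $E$. Hence it equals $P_Ez$.

We shall also use direct sums of this example. Write $\ell^2$ as an orthogonal sum of one or countably many infinite-dimensional blocks, indexed by $i\ge1$. In block $i$, fix vectors $e^{(i)},e'^{(i)}$ and parameters $q_i,h_i,\beta_i,\gamma_i$, with
$$
\sum_i(\gamma_i^2+q_ih_i^2)<\infty .
$$
Let $x_1=\sum_i\gamma_ie^{(i)}$, and let $S_1,S_2$ act blockwise. Each block mapping, truncated or not, is nonexpansive and has a fixed point of norm at most $2h_i\sqrt{q_i}$. So the direct sums are well defined on $\ell^2$. The projection onto $\mathbb F$ is computed blockwise.

**Lemma 3.4.** *For every method and every $\delta\in(0,1)$, the vectors $u_j^{(i)}$ can be chosen so that, with probability at least $1-\delta$,*
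$$
|\langle\zeta_n,u_j^{(i)}\rangle|\le h_i/2\qquad\text{whenever }n<j\le q_i .
$$

*Proof.* In each block, fix an infinite orthonormal sequence orthogonal to $e^{(i)}$ and $e'^{(i)}$. Consider an auxiliary run of the method in which the $k$th query is answered by the direct sums of the truncated mappings $S_1^{[k]},S_2^{[k]}$. In this run, the random vectors
$$
X_1,\dots,X_k,\ \zeta_1,\dots,\zeta_{k-1}\tag{17}
$$
depend only on the seed and on the vectors $u_j^{(i)}$ with $j<k$.

We choose the vectors $u_k^{(i)}$ by induction on $k$. An orthonormal sequence is weakly null. Hence its inner products with each vector in (17) tend to zero for every seed, and so also in probability. For each $i$ with $q_i\ge k$, we can therefore take as $u_k^{(i)}$ an unused member of the fixed sequence with the following property: outside an event of probability at most $\delta2^{-i-k}$, its inner products with all vectors in (17) are at most $h_i/(2q_i)$ in absolute value.

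With probability at least $1-\delta$, none of these exceptional events occurs. In that case, (P4) shows that every answer in the auxiliary run equals the true answer. By induction, the auxiliary run is then the true run. The required inequalities hold by construction. ∎

*Proof of Theorem 3.2.* Choose the vectors by Lemma 3.4 and work on the event given there. If $2n\le q_i$, then (P2) and $b_j\ge h_i$ give
$$
\|\zeta_n-P_{\mathbb F}x_1\|^2\ge(q_i-n)h_i^2/4\ge q_ih_i^2/8.\tag{18}
$$
If $\beta_i=0$, every point of $\mathbb F$ has $u_j^{(i)}$-coordinate at least $h_i$. In that case the same lower bound holds for $\operatorname{dist}(\zeta_n,\mathbb F)^2$.

*(a)* Use one block, with
$$
\gamma=1,\qquad h=t,\qquad q=\Big\lfloor\frac{\omega(t)}{12t^2}\Big\rfloor,\qquad\beta=\frac1{2qt}.
$$
Since $\omega(t)\ge12t$, we have $q\ge1$, and hence $q\ge\omega(t)/(24t^2)$. It follows that $\beta\le1$. By (P2), $\operatorname{dist}(x_1,\mathbb F)^2\le1+\omega(t)/3\le4$.

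For $s=\operatorname{res}(z)\le1$, (P3) and (3) give
$$
\operatorname{dist}(z,\mathbb F)\le s+6qt^2\min\{1,s/t\}\le\frac{\omega(s)}{12}+\frac{\omega(s)}2\le\omega(s).
$$
Thus the problem is $\omega$-regular. If $n\le\omega(t)/(24t^2)$, then $2n\le q$. Now (18) gives the assertion, because $qt^2/8\ge\omega(t)/192$.

*(b)* Use one block, with
$$
\gamma=1,\qquad h=t,\qquad q=\Big\lfloor\frac{\omega(t)^2}{36t^2}\Big\rfloor,\qquad\beta=0 .
$$
Again $q\ge1$, so $q\ge\omega(t)^2/(72t^2)$. By (P2), $\operatorname{dist}(x_1,\mathbb F)^2\le1+25/9\le4$. For $s=\operatorname{res}(z)\le1$, (P3) and (3) give
$$
\operatorname{dist}(z,\mathbb F)\le s+3\sqrt q\,t\min\{1,s/t\}\le\omega(s).
$$
If $n\le\omega(t)^2/(72t^2)$, then $2n\le q$, and so
$$
\operatorname{dist}(\zeta_n,\mathbb F)^2\ge qt^2/8\ge\omega(t)^2/576 .
$$

*(c)* Use infinitely many blocks, with
$$
\gamma_i=\frac1{2i},\qquad q_i=2^{i+1},\qquad h_i=\gamma_iq_i^{-1/(2-\rho)},\qquad\beta_i=\frac{\gamma_i}{2q_ih_i}.
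$$
Then $\beta_i\le1/2$ and $q_ih_i^2=\gamma_i^2q_i^{-\rho/(2-\rho)}\le\gamma_i^2$. Since $\sum_i\gamma_i^2<1/2$, (P2) gives $\operatorname{dist}(x_1,\mathbb F)\le2$.

Let $s=\operatorname{res}(z)\le1$, and let $s_i$ be the residual of the $i$th component of $z$. Then $\sum_is_i^2\le2s^2$. By (P3), the distance of that component from the solution set of its block is at most
$$
s_i+\frac3{\beta_i}h_i^{1-\rho}s_i^\rho=s_i+6\gamma_i^{1-\rho}s_i^\rho .
$$
The inequalities of Minkowski and Hölder now give
$$
\operatorname{dist}(z,\mathbb F)\le\sqrt2\,s+6\Big(\sum_i\gamma_i^2\Big)^{(1-\rho)/2}(\sqrt2\,s)^\rho\le12s^\rho .
$$
So the problem is $\omega$-regular.

For $n\ge2$, take $i=\lceil\log_2n\rceil$, so that $2n\le q_i<4n$. Since $\rho/(4-2\rho)\le1/2$, (18) yields
$$
\|\zeta_n-P_{\mathbb F}x_1\|\ge\frac{\gamma_i}{\sqrt8}\,(4n)^{-\rho/(4-2\rho)}\ge\frac{n^{-\rho/(4-2\rho)}}{12\,i}.\qquad∎
$$

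**Remark 3.5.** Let $\omega(1)\ge12$, and for large $n$ define $\tau_n$ by $\omega(\tau_n)/\tau_n^2=n$. By (3), multiplying $n$ by a constant changes $\omega(\tau_n)$ by at most a constant factor. Theorems 3.1(ii) and 3.2(a) therefore show that the optimal worst-case error for the nearest solution has order $\sqrt{\omega(\tau_n)}$. The same algorithm attains this order for every such $\omega$.

For $\omega(t)=\kappa t^\rho$ with $\kappa\ge12$ and $\rho<1$, Theorem 3.2(b) matches Theorem 3.1(iii). Theorem 3.2(c) with $\rho=1$ shows that the linear convergence in Theorem 3.1(iii) cannot be extended to $\varepsilon=0$ by any method.

**Remark 3.6.** The optimality statements concern the number of iterations, over a class that contains the test problems. We make no optimality claim for subclasses, such as a single mapping or projections only. An iteration at level $\ell$ evaluates each $S_i$ a total of $m_\ell+1$ times. When $m_\ell\to\infty$, we do not claim that the number of these individual evaluations is optimal.

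## 4 Applications

For nonexpansive mappings the exponents do not have to grow.

**Corollary 4.1.** *Assume (H), and let every $S_i$ be nonexpansive. Then the algorithm can be run with $m_\ell=1$, without knowing $R$, and Theorem 3.1 holds for every $R\ge d$. Up to constants depending on $N$, its rates are also rates in the total number of evaluations of the mappings, the resolvents and the operators $A_i,A_i^*$.*

*Proof.* Take $\lambda_m=\mu_m=0$. Then $\chi_m=0$, so (4) holds with $m_\ell=1$ for every $R$. Each iteration uses $O(N)$ evaluations. ∎

Under compactness, an error bound holds automatically; compare [16].

**Corollary 4.2.** *Assume (H), let $R\ge d$ and $\varepsilon=0$, and suppose that $Y=\{z\in C:\|z-x_1\|\le R\}$ is compact. Then (7) holds for some modulus, and so Theorem 3.1(ii) applies.*

*Proof.* Put
$$
\omega_0(s)=\sup\{\operatorname{dist}(z,\mathbb F):z\in Y,\ \operatorname{res}(z)\le s\}.
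$$
This function is bounded. By compactness and Lemma 2.2, it tends to zero as $s\downarrow0$. Hence
$$
\omega(t)=t+\sup_{0<s\le1}\omega_0(s)\min\{1,t/s\}
$$
is a modulus, and it satisfies $\omega\ge\omega_0$. ∎

The last consequence concerns the split feasibility problem.

**Corollary 4.3.** *Let $A:H_1\to H_2$ be bounded and linear, and suppose that $C\cap A^{-1}(Q)\ne\emptyset$. Run the algorithm with $N=1$, $A_1=A$, $f_1=g_1=0$, $S_1=I$ and $\varepsilon>0$. Then $\{\zeta_n\}$ converges strongly to a point of $C\cap A^{-1}(Q)$. If $A(C)$ meets the interior of $Q$, the convergence is linear.*

*Proof.* Strong convergence follows from Theorem 3.1(i). For $z\in C$ we have $\operatorname{res}(z)=\operatorname{dist}(Az,Q)$.

Suppose that $u\in C$ and that $Q$ contains the closed ball of radius $\eta>0$ about $Au$. Let $z\in C$ with $s=\operatorname{res}(z)>0$, and put $z'=(\eta z+su)/(\eta+s)\in C$. Then
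$$
Az'=\frac{\eta}{\eta+s}\,P_QAz+\frac{s}{\eta+s}\Big(Au+\frac\eta s\,(Az-P_QAz)\Big)\in Q .
$$
Thus $\operatorname{dist}(z,\mathbb F)\le\|z-z'\|\le s\|z-u\|/\eta$. So (7) holds with a linear modulus, and Theorem 3.1(iii) applies. ∎
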